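# Windows of reconstructibility in diffusively coupled networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of noisy, diffusively coupled units can be read off from its thresholded correlation matrix if the coupling strength $\alpha$ is small enough. What happens after this first fails is much less clear. Here we ask for the whole set of couplings at which a network is reconstructible. We show that reconstructibility can be lost and regained any number of times, and we determine exactly which bounded sets occur for unweighted undirected networks: those defined by finitely many inequalities $p(1/\alpha)>0$ with monic integer polynomials $p$. Thus finitely many separated, bounded windows, the first starting at zero, occur if and only if their positive endpoints are reciprocals of algebraic integers and no conjugate of an endpoint lies inside a window. Directed networks obey similar restrictions, and feed-forward networks already approximate every finite sequence of transitions.

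## Introduction

Thresholding pairwise correlations is one of the simplest ways to guess which units of a system interact. Lünsmann, Kirst and Timme [1] studied when this guess is exactly right for linear diffusive dynamics driven by noise. They proved that every network is reconstructible below a topology-dependent coupling strength. Their common cause and relay motifs lose this property as the coupling grows, whereas their rings keep it at all couplings. For Ising models, Bento and Montanari [2] showed that thresholding succeeds at weak coupling and can fail at stronger coupling. Malizia, Battiston and Kirkley [3] recently derived reconstruction windows in the number of observations, which for paramagnetic Ising dynamics narrow as the coupling increases. All of this suggests a single transition that separates weak from strong coupling.

Is there really only one transition? If not, which sets of couplings can be the set on which a network is reconstructible?

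Here we answer the second question exactly for undirected networks on every bounded range of couplings. To our knowledge it has not been considered before. Two results on other graph quantities are closest in spirit. Bressan and Peserico [4] constructed graphs whose top nodes pass through all possible PageRank orders as the damping factor varies. Estes [5] showed that every totally real algebraic integer is a graph eigenvalue, and Salez [6] showed that trees suffice. Like [6], we build rational functions by attaching subgraphs whose contributions add. The additional difficulty is that reconstructibility compares every link with every non-link. A few correlations must cross at exactly prescribed couplings, while all units added for that purpose stay correctly classified.

## Model and Methods

We use the model of [1],

$$
\dot x_i=-x_i+\alpha\sum_{j=1}^N A_{ij}(x_j-x_i)+\gamma\eta_i(t),
\tag{1}
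$$

with $\alpha,\gamma>0$, independent white noises $\eta_i$, and $A_{ij}\in\{0,1\}$, $A_{ii}=0$. Let $L=\operatorname{diag}(\sum_jA_{ij})-A$ and $J=-(I+\alpha L)$. The stationary covariance $\sigma=\gamma^2\int_0^\infty e^{Jt}e^{J^{\mathsf T}t}\,dt$ has nonnegative entries and solves

$$
J\sigma+\sigma J^{\mathsf T}+\gamma^2I=0 .
\tag{2}
$$

The correlations $C_{ij}=\sigma_{ij}/\sqrt{\sigma_{ii}\sigma_{jj}}$ do not depend on $\gamma$.

A pair of distinct units is a *link* if $A_{ij}+A_{ji}>0$ and a *non-link* otherwise. Some threshold recovers the links precisely when $\alpha$ belongs to

$$
\mathcal R(A)=\{\alpha>0:\ C_{xy}>C_{uv}\text{ for every link }xy\text{ and every non-link }uv\}.
$$

We call the positive boundary points of $\mathcal R(A)$ *transition points*. For undirected networks ($A=A^{\mathsf T}$), Eq. (2) gives

$$
C_{xy}=\frac{G_{xy}}{\sqrt{G_{xx}G_{yy}}},\qquad G=(sI+L)^{-1},\qquad s=\frac1\alpha .
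\tag{3}
$$

An *algebraic integer* is a root of a monic polynomial with integer coefficients. The *conjugates* of an algebraic number are the roots of its minimal polynomial over $\mathbb Q$.

## Results

### Reconstructibility can return.

For a connected undirected network, $G=\mathbf 1\mathbf 1^{\mathsf T}/(Ns)+L^++O(s)$ as $s\to0$, where $L^+$ is the pseudoinverse. Hence

$$
C_{xy}=1-\tfrac12Ns\,(L^+_{xx}+L^+_{yy}-2L^+_{xy})+O(s^2).
$$

The bracket is the effective resistance, which on a tree equals the graph distance [7]. Every undirected tree is therefore reconstructible at sufficiently strong coupling, as well as at weak coupling.

In between it may fail. Link two units $u$ and $v$, attach 18 leaves to $u$, and attach two leaves $x,y$ to $v$. At $\alpha=3$, eliminating the leaves from $sI+L$ gives a $2\times2$ matrix with diagonal entries $35/6$ and $11/6$ and off-diagonal entries $-1$. It follows that

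$$
C_{uv}=\frac6{\sqrt{385}}<0.306,\qquad C_{xy}=\frac{G_{vv}}{s+1+G_{vv}}=\frac{315}{1013}>0.310 .
$$

This tree of 22 units thus loses reconstructibility and later regains it.

### Arithmetic restrictions on transition points.

Call $R\subseteq(0,\infty)$ *admissible* if there are monic polynomials $p_1,\dots,p_r\in\mathbb Z[s]$ with

$$
R=\{\alpha>0:\ p_1(1/\alpha)>0,\ \dots,\ p_r(1/\alpha)>0\}.
\tag{4}
$$

For every undirected network, $\mathcal R(A)$ is admissible. To see this, consider

$$
M=\det(sI+L)\,G=\det(sI+L)\left(s^{-1}I-s^{-2}L+O(s^{-3})\right)\qquad(s\to\infty).
$$

Its entries are integer polynomials, nonnegative for $s>0$. Diagonal entries are monic of degree $N-1$. Entries of links are monic of degree $N-2$, and entries of non-links have degree at most $N-3$. For a link $xy$ and a non-link $uv$, the inequality $C_{xy}>C_{uv}$ reads

$$
P:=M_{xy}^2M_{uu}M_{vv}-M_{uv}^2M_{xx}M_{yy}>0,
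\tag{5}
$$

and $P$ is monic.

At a transition point $\alpha_*$, one of these polynomials vanishes. So $1/\alpha_*$ is an algebraic integer. The same polynomial vanishes at all its conjugates, so the network is non-reconstructible at every positive conjugate of $\alpha_*$.

For directed networks, the statement about conjugates still holds, and $4/\alpha_*$ is an algebraic integer (Appendix A). For instance, no network of the form (1) has a transition exactly at $\alpha=0.3$.

### Every admissible pattern occurs.

The main result is that undirected networks obey no further restriction on any bounded range of couplings.

**Theorem 1.** *For every admissible set $R$ and every $a>0$ there is a connected undirected network with*

$$
R\cap(0,a]\ \subseteq\ \mathcal R(A)\ \subseteq\ R .
$$

*Consequently, a bounded set equals $\mathcal R(A)$ for some undirected network if and only if it is admissible.*

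The proof is in Appendix B. It joins a symmetric family of hubs through blocks of relay units. Some hub pairs are also linked directly, and others are not. The blocks are wired so that the effective couplings of the two kinds of pairs differ by exactly $p_i(s)$ divided by a positive polynomial. The direct link supplies the leading coefficient 1.

In terms of the windows themselves, the result reads as follows (Appendix C).

**Corollary 2.** *Let $0<\alpha_1<\dots<\alpha_{2m+1}$ and*

$$
R=(0,\alpha_1)\cup(\alpha_2,\alpha_3)\cup\dots\cup(\alpha_{2m},\alpha_{2m+1}).
$$

*There is an undirected network with $\mathcal R(A)=R$ if and only if every $1/\alpha_j$ is an algebraic integer and no conjugate of any $\alpha_j$ lies in $R$. Such tuples are dense among all increasing positive $(2m+1)$-tuples.*

For example, some undirected network is reconstructible exactly on $(0,\frac13)\cup(\frac12,1)$, but none exactly on $(0,\frac23)$. The interval $(0,\frac{3-\sqrt5}2)$ occurs. The interval $(0,\frac{3+\sqrt5}2)$ does not, because a transition at $2.618\ldots$ forces failure at $0.381\ldots$

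### Are feedback loops needed?

In an undirected network every link is a feedback loop. Repeated transitions do not depend on this: networks made of common cause and relay structures suffice.

**Theorem 3.** *Let $0<a_1<\dots<a_d$ and $\varepsilon>0$. There is a directed acyclic network with exactly $d$ transition points, the $j$-th within $\varepsilon$ of $a_j$, at which reconstructibility is alternately lost and regained.*

The proof is in Appendix D. If $d$ is even, the last window extends to infinite coupling.

## Conclusions

The weak coupling regime found in [1] is the first of possibly many windows of reconstructibility. Failure at one coupling does not imply failure at stronger ones, and success does not imply success at weaker ones. For undirected networks and bounded sets of couplings, the possible patterns are exactly the admissible ones. Since the mutual information of a Gaussian pair is $-\frac12\log(1-C_{xy}^2)$, the same statements hold for thresholding mutual information.

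Inside a window all inequalities are strict, so success at such a coupling survives sufficiently small estimation errors. The arithmetic restrictions, in contrast, rely on all link weights being equal to one. The networks of Theorem 1 are large, and we have not tried to minimize their size.

Two cases remain open. We have not determined which unbounded admissible sets are realized exactly on the whole half-line. For directed networks we have necessary conditions and approximate realization of all patterns, but no exact classification.

## Appendix A: Transition Points of Directed Networks

Put $z=2/\alpha$ and $\mathcal LX=LX+XL^{\mathsf T}$. By Eq. (2), $\sigma$ is a positive multiple of $(z+\mathcal L)^{-1}I$. The matrix

$$
M=\det(z+\mathcal L)\,(z+\mathcal L)^{-1}I=\det(z+\mathcal L)\left(z^{-1}I-z^{-2}(L+L^{\mathsf T})+O(z^{-3})\right)
$$

has entries in $\mathbb Z[z]$. Diagonal entries are monic of degree $N^2-1$. The entry of a link $xy$ has degree $N^2-2$ and leading coefficient $A_{xy}+A_{yx}\in\{1,2\}$. Entries of non-links have smaller degree.

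The polynomial $P$ of Eq. (5) is therefore either monic or of the form $4z^m+4cz^{m-1}+\dots$ with $c\in\mathbb Z$. In the second case, $2^{m-2}P(y/2)$ is a monic integer polynomial in $y=2z$. At a transition point some $P$ vanishes, so $4/\alpha_*$ is an algebraic integer. At each positive conjugate, the same $P$ vanishes and reconstruction fails.

## Appendix B: Realization of Admissible Sets

We prove Theorem 1 in five steps:

1. We construct a block of relay units whose Green's function is known explicitly.
2. We encode the polynomials $p_i$ as subsets of this block.
3. We assemble copies of the block into a symmetric network.
4. We show that certain links exceed a reference non-link exactly when $p_i(s)>0$.
5. We show that all remaining pairs lie on the correct side of this reference.

Let $R$ be given by Eq. (4). After multiplying by powers of $s$, we may assume that all $p_i$ have the same degree $K\ge1$. Let $b$ be a large odd prime and set

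$$
k=b\lceil\log b\rceil,\qquad n=\lceil b^{7/4}\rceil,\qquad D=\lceil b^{5/2}\rceil,\qquad t=s+k .
$$

Identities below hold for all $s>0$. Asymptotic notation refers to $b\to\infty$ and is uniform in $s\ge1/a$ and in the units concerned. Constants may depend on $a$ and on the $p_i$.

### 1. The Relay Block

For each binary word $w$ of length $|w|\le K-1$, take a *cell* $X_w=\{w\}\times\mathbb F_b^2$ of $b^2$ units, called *relays*. For $|w|\le K-2$, link $(w,\xi)$ to

$$
(w0,\xi)\qquad\text{and}\qquad\bigl(w1,\ \xi+(c,c^2)\bigr)\quad\text{for all }c\in\mathbb F_b .
$$

Thus $X_w$ is joined to $X_{w0}$ by a perfect matching and to $X_{w1}$ by a $b$-regular bipartite graph. Let $W$ be the adjacency matrix. Its degrees are at most $\Delta=2b+1\le t/2$.

We use the classical Sidon property of the parabola $\{(c,c^2)\}$, cf. [8]. A nonzero vector is a difference of two of its points in at most one way, and any vector is an ordered sum of two of its points in at most two ways. Hence distinct relays have at most two common neighbors. This gives $(W^3)_{xy}\le3\Delta$, and then $(W^j)_{xy}\le3\Delta^{j-2}$ for all $x,y$ and $j\ge3$.

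The matrix $g=(tI-W)^{-1}=\sum_{j\ge0}W^j/t^{j+1}$ is therefore nonnegative and satisfies

$$
\begin{aligned}
&g_{xx}\sim 1/t,\qquad \sum_y g_{xy}\le 2/t,\qquad \sum_{y\ne x}g_{xy}=O(b/t^2),\\
&g_{xy}\ge t^{-2}\ \text{ for links},\qquad g_{xy}\le6t^{-3}\ \text{ for non-links}.
\end{aligned}
\tag{6}
$$

Define $Q_{-1}=0$, $Q_0=1$ and $Q_{j+1}=tQ_j-(b^2+1)Q_{j-1}$. For $j\ge0$, $Q_j$ is a monic integer polynomial of degree $j$ in $t$. Because $b=o(k)$, we have $Q_j\sim t^j>0$ for $0\le j\le K$, uniformly in $t\ge k$.

Let $\|w\|$ be the number of ones in $w$. We claim that

$$
\sum_{x\in X_\emptyset}g_{xy}=b^{\|w\|}\,\frac{Q_{K-1-|w|}}{Q_K}\qquad\text{for }y\in X_w .
\tag{7}
$$

Put $\psi(y)=b^{\|w\|}Q_{K-1-\ell}$ for $y\in X_w$, where $\ell=|w|$. The neighbors of $y$ in the two child cells contribute $(1+b^2)b^{\|w\|}Q_{K-2-\ell}$ to $(W\psi)(y)$. If $\ell\ge1$, the parent cell contributes $b^{\|w\|}Q_{K-\ell}$, whichever letter $w$ ends with. By the recursion, $(tI-W)\psi$ equals $Q_K$ on $X_\emptyset$ and vanishes elsewhere. This proves Eq. (7).

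### 2. Encoding the Polynomials

Since $p_i$ and all $Q_j$ are monic, there are integers $\nu_{i\ell}$ with

$$
p_i(t-k)-Q_K=\sum_{\ell=0}^{K-1}\nu_{i\ell}\,Q_{K-1-\ell}\qquad(1\le i\le r).
$$

In $p_i(t-k)$ and in each $Q_j$, the coefficient $m$ places below the leading one is $O(k^m)$. Solving successively gives $\nu_{i\ell}=O(k^{\ell+1})$.

To remove signs, set $\nu_{0\ell}=0$ and, for $0\le i\le r$,

$$
m_{i\ell}=\nu_{i\ell}+\max_j|\nu_{j\ell}|+n\,\delta_{\ell0}\ \ge0 .
$$

Write $m_{i\ell}=\sum_{j=0}^\ell d_{i\ell j}b^j$ with integer digits $0\le d_{i\ell j}<b$ for $j<\ell$ and $d_{i\ell\ell}=\lfloor m_{i\ell}/b^\ell\rfloor$. This last digit is $n+O(k)$ if $\ell=0$ and $O(b\log^Kb)$ otherwise. All digits are therefore at most $b^2$.

We may thus choose a set $Y_i$ consisting of exactly $d_{i\ell j}$ relays from each cell $X_{1^j0^{\ell-j}}$. By Eq. (7),

$$
\kappa_i:=\sum_{x\in X_\emptyset}\sum_{y\in Y_i}g_{xy}=\sum_{\ell=0}^{K-1}m_{i\ell}\frac{Q_{K-1-\ell}}{Q_K}\sim\frac nt .
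\tag{8}
$$

The last step holds because the terms with $\ell\ge1$ are $O(k/t)$ and $k=o(n)$. With $c_0=\kappa_0$ and $c_i=1+\kappa_i$ for $i\ge1$, we obtain the exact identity

$$
c_i-c_0=\frac{p_i(s)}{Q_K}.
\tag{9}
$$

### 3. The Network

Let $\Gamma=(\mathbb Z/3\mathbb Z)^{r+1}$ with standard basis $e_0,\dots,e_r$. The network has four kinds of units.

- **Main hubs.** These are the elements of $\Gamma$. Link $h$ to $h+e_i$ for $1\le i\le r$, but not to $h+e_0$.
- **Relays.** For each $h\in\Gamma$ and $0\le i\le r$, take a copy of the block. Link all of its $X_\emptyset$ to $h$, and all of its $Y_i$ to $h+e_i$.
- **Anchors.** Fix $i$ and a relay of the block. Its $|\Gamma|$ copies have, so far, a common degree $\delta\le2b+3$. Add $k-\delta$ new units and link each of them to all these copies. Do this for every $i$ and every relay of the block, so that all relays have degree $k$.
- **Leaves.** Main hubs and anchors are together called *hubs*. Attach $D$ leaves to every hub.

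The network is connected. Translations of $\Gamma$ extend to automorphisms that fix every anchor.

Let $H$ and $X$ be the sets of all hubs and all relays, and let $B=A_{HX}$. From now on $g$ denotes the block diagonal matrix over all copies, which still satisfies Eq. (6). Let $d_h$ be the number of non-leaf neighbors of a hub $h$. It is $O(b^2)$ for main hubs and $|\Gamma|$ for anchors. Define

$$
T=s+\frac{Ds}{s+1},\qquad \Lambda=\operatorname{diag}(T+d_h),\qquad E=A_{HH}+BgB^{\mathsf T}.
$$

Eliminating the leaves and then the relays from $sI+L$ gives

$$
G_{HH}=(\Lambda-E)^{-1},\qquad G_{HX}=G_{HH}Bg,\qquad G_{XX}=g+(Bg)^{\mathsf T}G_{HX}.
\tag{10}
$$

Call the pairs $\{h,h+e_i\}$ with $0\le i\le r$ *critical*. Exactly one block is attached to both members of such a pair, so $E_{h,h+e_i}=c_i$. For all other pairs of distinct main hubs, $E_{hh'}=0$.

### 4. Exact Comparison of Critical Pairs

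Let $\chi$ be a nontrivial character of $\Gamma$, extended by zero to the anchors. For an anchor $u$, the entry $E_{uh}$ does not depend on $h\in\Gamma$, so $\sum_hE_{uh}\chi(h)=0$. Hence $\chi$ is an eigenvector of the positive definite matrix $\Lambda-E$, with eigenvalue

$$
\lambda_\chi=\Lambda_{00}-E_{00}-2\sum_{j=0}^rc_j\operatorname{Re}\chi(e_j)>0 .
$$

Fix $i\ge1$ and put $\rho_\chi=\operatorname{Re}(\chi(e_i)-\chi(e_0))$. The difference of the indicator vectors of $e_i$ and $e_0$ is a combination of nontrivial characters. Therefore

$$
G_{0,e_i}-G_{0,e_0}=\frac1{|\Gamma|}\sum_{\chi\ne1}\frac{\rho_\chi}{\lambda_\chi}.
$$

Let $\chi'$ arise from $\chi$ by exchanging its values at $e_0$ and $e_i$. Then $\rho_{\chi'}=-\rho_\chi$ and $\lambda_{\chi'}-\lambda_\chi=2(c_i-c_0)\rho_\chi$. Averaging the terms for $\chi$ and $\chi'$ yields

$$
G_{0,e_i}-G_{0,e_0}=\frac{c_i-c_0}{|\Gamma|}\sum_{\chi\ne1}\frac{\rho_\chi^2}{\lambda_\chi\lambda_{\chi'}},
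$$

and the sum is positive. All main hubs have equal variance. Writing $\theta=C_{0,e_0}$ for the common correlation of the critical non-links, we conclude from Eq. (9) that

$$
\operatorname{sign}(C_{h,h+e_i}-\theta)=\operatorname{sign}p_i(s)\qquad(s>0,\ 1\le i\le r).
\tag{11}
$$

### 5. All Other Pairs

Let $s\ge1/a$. Then $T\asymp s+D$, and so

$$
T\gtrsim b^{5/2},\qquad t+n=O(T),\qquad T/t\le D/k,\qquad \Lambda_{hh}\sim T .
$$

We show that $C/\theta\to\infty$ for every non-critical link and $C/\theta\to0$ for every non-critical non-link.

**Two hubs.** Every relay has at most $k$ hub neighbors. By Eq. (6), the largest entry $\mu$ and the largest row sum $\varrho$ of $E$ satisfy

$$
\mu=O(1+b^2/t),\qquad \varrho=O(1+b^2k/t)=o(T),\qquad \mu\varrho=O(1+b^4/t).
$$

In the series $G_{HH}=\sum_{j\ge0}(\Lambda^{-1}E)^j\Lambda^{-1}$, the terms with $j\ge2$ contribute $O(\mu\varrho/T^3)$ to each entry. Since $(t+b^4)/T=O(b^{3/2})$, we get

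$$
G_{hh}\sim\frac1T,\qquad G_{hh'}=(1+o(1))\frac{E_{hh'}}{T^2}+O\!\left(\frac{b^{3/2}}{tT^2}\right)\quad(h\ne h').
\tag{12}
$$

Together with Eq. (8) and $b^{3/2}=o(n)$, this gives

$$
\theta\sim\frac n{tT}.
\tag{13}
$$

Every critical pair has $G_{hh'}=O((1+n/t)/T^2)=O(1/(tT))$ and $C_{hh'}=O(1/T+\theta)$.

A non-critical pair of hubs is a non-link. Either both are main hubs and $E_{hh'}=0$, or one is an anchor and $E_{hh'}\le2|\Gamma|/t$. In both cases $G_{hh'}=O(b^{3/2}/(tT^2))$, so $C_{hh'}=o(\theta)$.

**Pairs involving a relay but no leaf.** By Eq. (6), $(Bg)_{hx}\asymp1/t$ if $h$ and $x$ are linked, and $(Bg)_{hx}=O(b/t^2)$ otherwise. Moreover, $\sum_h(Bg)_{hx}\le2k/t$.

Consider $G_{hx}=\sum_{h'}G_{hh'}(Bg)_{h'x}$. The at most $2r+2$ critical partners of $h$ contribute $O(1/(t^2T))$. The other hubs $h'\ne h$ contribute $O(b^{3/2}k/(t^2T^2))$ in total. Both amounts are $O(b/(t^2T))$. Adding the term $h'=h$ gives

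$$
G_{hx}\asymp\frac1{tT}\ \text{ for links},\qquad G_{hx}=O\!\left(\frac b{t^2T}\right)\ \text{ for non-links}.
$$

For relays $x,y$, Eq. (10) now gives $0\le G_{xy}-g_{xy}=O(k/(t^2T))$. In particular, $G_{xx}\sim1/t$. Normalizing and using Eqs. (6) and (13), we obtain:

| Pair | Correlation | Ratio to $\theta$ |
|---|---|---|
| hub and relay, link | $\asymp(tT)^{-1/2}$ | $\gtrsim\sqrt{kD}/n\asymp(\log b)^{1/2}\to\infty$ |
| hub and relay, non-link | $O\bigl(\frac bt(tT)^{-1/2}\bigr)$ | $O\bigl(\frac bn\sqrt{D/k}\bigr)=O((\log b)^{-1/2})\to0$ |
| two relays, link | $\gtrsim1/t$ | $\gtrsim D/n\to\infty$ |
| two relays, non-link | $O\bigl(\frac1{t^2}+\frac k{tT}\bigr)$ | $O\bigl(\frac D{kn}+\frac kn\bigr)\to0$ |

**Pairs involving a leaf.** Let $v$ be a leaf attached to $h$. Row $v$ of $(sI+L)G=I$ reads $(s+1)G_{vy}=\delta_{vy}+G_{hy}$. Hence $G_{vv}\sim1/(s+1)$, and

$$
C_{vh}\sim\zeta:=\bigl((s+1)T\bigr)^{-1/2},\qquad C_{vy}=C_{vh}C_{hy}\quad(y\ne v).
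$$

As $\zeta\ge(tT)^{-1/2}$, the first row of the table shows that $C_{vh}/\theta\to\infty$.

For every $y\ne h$ we have $C_{hy}=O(\zeta)$. For hubs this follows from $1/T+\theta=O(\zeta)$, for relays from the table, and for leaves from the product formula. A non-link $vy$ therefore has $C_{vy}=O(\zeta^2)$. Finally, $t\le k(s+1)$ gives $\zeta^2\le k/(tT)=o(\theta)$.

### 6. Conclusion

Fix $b$ sufficiently large. For all $s\ge1/a$, the largest correlation of a non-link is $\theta$, and every non-critical link exceeds it. By Eq. (11), the network is reconstructible at such an $s$ whenever all $p_i(s)>0$. Thus $R\cap(0,a]\subseteq\mathcal R(A)$.

Conversely, if $p_i(s)\le0$ for some $i$ and some $s>0$, then by Eq. (11) a link fails to exceed a non-link. Thus $\mathcal R(A)\subseteq R$.

For bounded $R$, the choice $a=\sup R$ gives equality. That admissibility is necessary was shown in Eq. (5). ∎

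## Appendix C: Prescribed Windows

The conditions of Corollary 2 are necessary by the argument following Eq. (5). For the rest we use the following fact.

*Given $0<y_1<\dots<y_d$, there is a monic integer polynomial with exactly $d$ positive roots, all simple and arbitrarily close to the $y_j$.*

Indeed, take $q\in\mathbb Z[s]$ of degree $d$ with positive leading coefficient and distinct rational roots near the $y_j$. Consider $s^{d+1}+Mq(s)$ for integers $M\to\infty$. Of its roots, $d$ are eventually real and simple and converge to those of $q$. The last tends to $-\infty$, because the sum of the roots does.

With $d=2m+1$, such a polynomial defines a bounded admissible set whose endpoints are arbitrarily close to any prescribed ones. This proves the density claim.

Now let $R$ satisfy the conditions of the corollary and put $S=\{1/\alpha:\alpha\in R\}$. Let $f$ be the product of the distinct minimal polynomials of the numbers $1/\alpha_j$. It is monic, integer and square-free, and it has no zero in $S$.

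By the fact above, there is a monic integer polynomial $\tilde q$ that has no zero in $\overline S$ and has the same sign as $f$ on each component of $S$. It suffices to place one root in each gap between consecutive components on which $f$ has opposite signs. Then $p_1=f\tilde q$ is positive on $S$ and has a simple zero at each endpoint. Hence $p_1$ is negative on a short open interval just outside each endpoint. Take these intervals disjoint.

Choose a monic integer polynomial $p_2$ with one simple root in each of these intervals and no other positive roots. It is positive on $S$, and on the positive axis it is negative outside $\overline S$ and the short intervals. Thus $S=\{s>0:p_1(s)>0,\ p_2(s)>0\}$. So $R$ is admissible and bounded, and Theorem 1 applies. ∎

## Appendix D: Feed-Forward Networks

Set $\gamma^2=2$ and $z=2/\alpha$. Write $l\to x$ if $A_{xl}=1$, and let $k_x$ be the in-degree of $x$. Equation (2) becomes

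$$
(z+k_x+k_y)\,\sigma_{xy}=z\,\delta_{xy}+\sum_{l\to x}\sigma_{ly}+\sum_{l\to y}\sigma_{xl}.
\tag{14}
$$

Units without inputs are called *sources*. They are independent and have variance 1.

### 1. Modules

A *module* of type $j\ge0$ consists of $j$ sources feeding one central unit. By Eq. (14), the center has covariance $1/(z+j)$ with each of these sources, and it has variance $(z+2j/(z+j))/(z+2j)$. The sum of all $j+1$ units therefore has variance

$$
V_j(z)=(j+1)\left(1+\frac2{z+j}-\frac2{z+2j}\right).
$$

Let $q\in\mathbb Q[z]$ be monic of degree $d$, with distinct positive rational roots close to the numbers $2/a_j$. Put

$$
f(z)=\frac{q(z)}{\prod_{m=0}^{d+1}(z+2^m)} .
$$

The residues of $f$ sum to zero. So $f$ is a rational combination of the functions $(z+2^m)^{-1}-(z+2^{m+1})^{-1}$, and hence of $V_0,V_1,V_2,V_4,\dots,V_{2^d}$. For suitable arbitrarily large integers $M$ we can thus write $Mf=V-V'$, where $V$ and $V'$ are finite sums of functions $V_j$, with repetitions allowed.

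Fix such an $M$ so large that

$$
F(z)=\tfrac12z+2+2Mf(z)
$$

has exactly $d$ zeros in $[0,\infty)$, all positive, simple and close to those of $q$. This is possible because $F/M\to2f$ in $C^1$ on compact subsets of $[0,\infty)$, while $F>0$ beyond the largest root of $q$.

### 2. The Network and Its Covariances

Take four hubs $u,v,u',v'$. For each summand of $V$, take a module of that type and let all its units feed both $u$ and $v$. Do the same for $V'$ with $u'$ and $v'$. Add the link $v\to u$. Finally, give each hub private sources until its in-degree is $D$.

Let $D\to\infty$ with the modules fixed, and put $\omega=1/(z+D)$. The following estimates come from Eq. (14) and are uniform in $z>0$.

A private source has covariance $\omega$ with its hub. A private source of $v$ also has covariance $\omega^2$ with $u$. A module unit $x$ feeding a hub $h$ has $\sigma_{xh}=\omega\sum_y\sigma_{xy}+O(\omega^2)$, where $y$ runs over the module of $x$. Substituting these values gives

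$$
\begin{aligned}
(z+2D)\,\sigma_{hh}&=z+2D\omega+O(\omega),\\
(z+2D)\,\sigma_{uv}&=\sigma_{vv}+2V\omega+D\omega^2+O(\omega^2),\\
(z+2D)\,\sigma_{u'v'}&=2V'\omega+O(\omega^2).
\end{aligned}
\tag{15}
$$

Here the first line is obtained for $h\ne u$ first. The second line then shows $\sigma_{uv}=O(\omega)$, which gives the first line for $h=u$.

### 3. Conclusion

By Eq. (15), $\sigma_{hh}\asymp(z+1)\omega$ for each hub. Consequently,

$$
C_{uv}\gtrsim\omega,\qquad C_{u'v'}=O\!\left(\frac\omega{z+1}\right).
\tag{16}
$$

All other links have $C\gtrsim\sqrt{\omega/(z+1)}\ge\omega$, and so exceed $C_{u'v'}$ for large $D$. The only other non-links with nonzero correlation consist of $u$ and a private source of $v$. They have $C=O(\omega^{3/2})$, which is below every link. For large $D$, the network is therefore reconstructible exactly when $C_{uv}>C_{u'v'}$.

By Eq. (16), this inequality holds for all $z\ge Z$, where $Z$ is independent of $D$ and may be taken beyond all real zeros of $F$. On $[0,Z]$, Eq. (15) gives

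$$
D\,(C_{uv}-C_{u'v'})\ \longrightarrow\ \frac{\frac12(z+2)+2V+1-2V'}{z+2}=\frac{F(z)}{z+2}.
$$

The covariances are rational functions of $z$ with poles only at negative integers, and the expansions (15) hold equally on a small complex neighborhood of $[0,Z]$. The derivatives therefore converge as well. For large $D$, the difference $C_{uv}-C_{u'v'}$ has exactly $d$ positive zeros, all simple and close to those of $F$. This proves Theorem 3. ∎
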